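# Coordination of strangers: a dichotomy for worlds-based agents

Claude

*Autonomous unpublished manuscript*

**Abstract**

The paradigm of *sf-coordination* was introduced by Agostini, de Jongh and Montagna [AdJM00] to model agents who do not know each other's background worlds. We ask whether such agents can be given a *convention*: a rule that derives each agent's behaviour from its own background alone and makes every compatible pair coordinate. Let the backgrounds be the extensions of a first-order theory $T$. If $T$ does not have uncountably many models with pairwise incomparable existential theories, there is a Borel convention. Otherwise there is no Borel convention, and the existence of any convention is equivalent to a principle that does not depend on $T$ and is independent of ZFC. We also characterize the theories for which agents need never restart, and find theories for which one restart suffices if and only if the Continuum Hypothesis holds.

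## 1 Introduction

An example will fix the ideas. **A**da and **B**runo have never met, and each holds a private first-order theory of graphs. At every step each of them states a literal. **A**da has to end up describing a model of her theory, every finite part of which occurs in some model of **B**runo's theory. **B**runo has the symmetric task. Either may scrap a description and begin again, but only finitely often.

Suppose, for instance, that for every $n$ both theories demand an induced cycle of exactly one of the lengths $2n+3$ and $2n+4$, and that each theory also forbids certain finite combinations of these choices. The agents must find an infinite sequence of choices that neither forbids. A referee who knew both theories could hand them such a sequence, if one exists. On their own, they may follow a choice for a long time before learning that it leads nowhere, and this may happen again and again. Is there a rule of behaviour, fixed before the theories are known, that succeeds whenever the referee would?

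This game is the sf-coordination of [AdJM00], where it is motivated by the agents' ignorance of each other's background. The theorem of that paper concerns agents whose behaviour is already given: it embeds the learning-to-coordinate paradigm of Montagna and Osherson [MO99] into the first-order one. Our aim is to determine when a successful rule of behaviour, which we call a *convention*, exists. The answer depends on one model-theoretic property of the theory the agents share. For linear orders or equivalence relations there is a Borel convention. For graphs, groups or fields, the existence of a convention can be neither proved nor refuted in ZFC.

The positive half rests on identification by enumeration [Gol67], which is also the basic tool for communication between strangers in [GJS12]. Independence from ZFC is known in statistical learning [BHM+19]. In identification in the limit, [CKP26] gives annotation schemes that exist in ZFC but cannot be Borel. Two-party protocols on infinite inputs are studied in [Lea26]; those protocols halt and cannot retract an answer. The closest set-theoretic work is recalled in Section 3.

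Section 2 reviews sf-coordination and defines conventions. Section 3 introduces the principle to which the problem reduces. Section 4 contains the main result, and Section 5 counts restarts.

## 2 The sf-coordination paradigm

### 2.1 Notation

Fix a countable vocabulary $\mathcal L$ with equality, and variables $x_0,x_1,\dots$. The sets of formulas, sentences and literals are $\mathcal L_{form}$, $\mathcal L_{sen}$ and $\mathcal L_{basic}$. *SEQ* is the set of finite sequences of literals. For a sequence $e$, we write $e|_n$ for its first $n$ entries and $e^{(k)}$ for the *tail* left after deleting the first $k$. Power sets of countable sets carry the compact product topology, and $\mathfrak c=2^{\aleph_0}$. Structures have a subset of $N=\{0,1,\dots\}$ as universe. A *theory* is a consistent set of sentences, and $Mod(T)$ is the class of its models.

An *environment* for $\mathcal A$ is an $\omega$-sequence listing exactly the literals true in $\mathcal A$ under some assignment of the variables onto its universe. The *profile* of $\mathcal A$ is
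$$E(\mathcal A)=\{\sigma\in SEQ\mid \sigma\text{ is satisfiable in }\mathcal A\}.$$
It carries the same information as the existential theory of $\mathcal A$. For a class $\mathbf B$, let $E(\mathbf B)$ be the union of the profiles of its members. Profiles are ordered by inclusion.

**Lemma (1)** *Let $e$ be an environment for $\mathcal A$, and let $Q$ be a set of profiles.*

(a) *$E(\mathcal A)\subseteq\bigcup Q$ iff $e|_n\in\bigcup Q$ for all $n$.*

(b) *If $Q$ is closed and no member of $Q$ includes $E(\mathcal A)$, then $e|_n\notin\bigcup Q$ for some $n$.*

*Proof:* (a) Each $e|_n$ is in $E(\mathcal A)$. Conversely, let $\sigma\in E(\mathcal A)$. The assignment behind $e$ is onto, so a substitution of variables turns $\sigma$ into literals occurring in some $e|_n$. Hence every profile containing $e|_n$ contains $\sigma$.

(b) The compact sets $\{a\in Q\mid e|_n\in a\}$ decrease. By (a), applied to singletons, their intersection is empty. ■

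In particular an environment determines the profile of its structure, so we may speak of the profile of an environment.

We use Henkin's construction with variables as witnesses. List all formulas of the form $\exists x\varphi$, and attach to each in turn the axiom $\exists x\varphi\to\varphi[y/x]$, with $y$ a variable not met so far. For a theory $S$, let $H_S\subseteq 2^{\mathcal L_{form}}$ be the closed set of maximal satisfiable sets of formulas that contain $S$ and these axioms. Each $z\in H_S$ is the set of formulas true in a model $\mathcal A_z$ of $S$ under an onto assignment. So its literals, in a fixed order, form an environment $e_z$ for $\mathcal A_z$. Every model of $S$ is elementarily equivalent to some $\mathcal A_z$. The maps $z\mapsto e_z$ and $z\mapsto E(\mathcal A_z)$ are continuous, and therefore
$$X_S=\{E(\mathcal A)\mid \mathcal A\models S\}$$
is compact.

Let $El(T)=\{Mod(S)\mid S\supseteq T\text{ is a theory}\}$. For nonempty $Q\subseteq X_T$, let $\mathbf A_Q$ be the class of models of $T$ with profile in $Q$. If $Q$ is closed, then $\mathbf A_Q\in El(T)$, because clopen sets of profiles are defined by Boolean combinations of existential sentences.

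Finally, list *SEQ* as $\sigma_0,\sigma_1,\dots$ and put $\mu(a)=\sum\{2^{-i}\mid\sigma_i\in a\}$. The function $\mu$ is continuous and strictly increasing. Thus every chain of profiles is order-isomorphic to a set of reals, and every nonempty closed chain has a least and a greatest member.

### 2.2 Agents and conventions

A *basic agent* is a map $\Psi:SEQ\to\mathcal L_{basic}$. As in [AdJM00], it need not be computable. Partial agents would add nothing, since extending them does not alter an infinite play. The set $\Lambda$ of basic agents, with the product topology, is a copy of Baire space. The *response* $R\langle\Psi,\Phi\rangle$ of $\Psi$ to $\Phi$ is defined, simultaneously with $R\langle\Phi,\Psi\rangle$, by
$$R\langle\Psi,\Phi\rangle_n=\Psi(R\langle\Phi,\Psi\rangle|_n).$$
It depends continuously on $\Psi$ and $\Phi$.

**Definition (2)** *Let $\mathbf A,\mathbf B$ be nonempty classes of structures. A* solution for $(\mathbf A,\mathbf B)$ *is an environment for a member of $\mathbf A$ all of whose prefixes are in $E(\mathbf B)$. Agents $\langle\Psi,\mathbf A\rangle$ and $\langle\Phi,\mathbf B\rangle$* sf-coordinate *just in case, for some $k$, $R\langle\Psi,\Phi\rangle^{(k)}$ is a solution for $(\mathbf A,\mathbf B)$ and $R\langle\Phi,\Psi\rangle^{(k)}$ is a solution for $(\mathbf B,\mathbf A)$.*

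This restates [AdJM00, Definition (3)]. Call $\mathbf A$ and $\mathbf B$ *compatible* if both $(\mathbf A,\mathbf B)$ and $(\mathbf B,\mathbf A)$ have solutions. Equivalently, some two agents with these backgrounds sf-coordinate. The literal $\neg x_0=x_0$, written $\bot$, will serve as failure message.

**Definition (3)** *A* convention *for a family $\mathfrak F$ of nonempty classes is a map $\mathbf A\mapsto\Psi_{\mathbf A}$ from $\mathfrak F$ to $\Lambda$ such that $\langle\Psi_{\mathbf A},\mathbf A\rangle$ and $\langle\Psi_{\mathbf B},\mathbf B\rangle$ sf-coordinate for all compatible $\mathbf A,\mathbf B\in\mathfrak F$.*

(a) *It* has at most $r$ failures *if, for all compatible $\mathbf A,\mathbf B$, the response $R\langle\Psi_{\mathbf A},\Psi_{\mathbf B}\rangle$ contains $\bot$ at most $r$ times, and its part after the last $\bot$ (all of it, if there is none) is a solution for $(\mathbf A,\mathbf B)$.*

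(b) *A convention for $El(T)$ is* Borel *if $S\mapsto\Psi_{Mod(S)}$ is a Borel map on the theories $S\supseteq T$.*

We call the holder of $\mathbf A$ Ada and the holder of $\mathbf B$ Bruno. The next lemma says that each may send the other countably many bits while playing.

**Lemma (4)** *Suppose each $\mathbf A\in\mathfrak F$ is given a* message *$r_{\mathbf A}\in2^\omega$ and a map $\Gamma_{\mathbf A}:2^{<\omega}\to SEQ$ that preserves the prefix relation. Suppose that, for compatible $\mathbf A,\mathbf B$, all but finitely many tails of $\bigcup_n\Gamma_{\mathbf A}(r_{\mathbf B}|_n)$ are solutions for $(\mathbf A,\mathbf B)$. Then $\mathfrak F$ has a convention. It has at most $r$ failures if these sequences satisfy the condition in Definition (3)a.*

*Proof:* At step $2n$, $\Psi_{\mathbf A}$ plays $x_0=x_0$ or $x_1=x_1$ according to the $n$th bit of $r_{\mathbf A}$. At step $2n+1$ it has read $r_{\mathbf B}|_{n+1}$ off its partner's even moves. It plays the first entry of $\Gamma_{\mathbf A}(r_{\mathbf B}|_{n+1})$ not yet played, or $x_0=x_0$ if there is none. Its response is the given sequence with valid literals inserted. Such insertions preserve solutions. ■

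We specify $\Gamma_{\mathbf A}$ by saying what Ada *emits* as she reads Bruno's message. Suppose she emits finite blocks, almost all of which are prefixes of one solution, with lengths tending to infinity. Then the hypothesis on tails holds. To *describe* $e$ is to emit $e|_1,e|_2,\dots$ in turn.

**Definition (5)** *A theory $T$ is* wide *if $X_T$ contains an uncountable antichain, and* narrow *otherwise.*

*Example.* (a) The theories of linear orders and of equivalence relations have countably many profiles, so they are narrow. Narrow theories with continuum many profiles appear in Section 5.

(b) The theory of graphs is wide. Choose one of $2n+3$ and $2n+4$ for each $n$, and take a disjoint union of cycles of the chosen lengths. Different choices give incomparable profiles. Choosing instead from disjoint pairs of primes, and forming $\bigoplus_p\mathbb Z/p$ or adjoining the roots $\sqrt p$ to $\mathbb Q$, shows that the theories of groups and fields are wide.

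(c) The worlds $\mathcal N_U=\langle N,U,s,0\rangle$ of [AdJM00] have pairwise incomparable profiles. Any theory true in all of them is wide.

## 3 The common point principle

The example of the introduction suggests a game with no logic in it. Ada and Bruno hold intersecting closed subsets of $2^\omega$ and look for a common point. A *finite variant* of $p\in2^\omega$ is a sequence that differs from $p$ in finitely many places.

**Definition (6)** *The* common point principle, *CP, states that there are an oracle Turing machine $M$ and a map $C\mapsto r_C$, from the nonempty closed subsets of $2^\omega$ to $2^\omega$, with the following property. Whenever $C\cap D\neq\emptyset$, the machine $M$ with oracles $r_C,r_D$ computes a finite variant of a member of $C\cap D$.*

The map $C\mapsto r_C$ is arbitrary. CP is a relative of Sierpiński's problem of writing every function of two real variables as $F(h(x),k(y))$ with one Borel $F$; see [LMSW14]. The difference is that CP concerns a single closed relation rather than all functions. From that literature we borrow the idea of well-ordering the inputs and letting the later one provide for the earlier. A related use of the cardinal $\mathfrak b$, for functions of one variable, is [Ban19, Theorem 1].

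Recall that $h$ *dominates* $m\in N^\omega$ if $h(n)\ge m(n)$ for almost all $n$, and that $\mathfrak b$ is the least size of a subset of $N^\omega$ that no one function dominates. Both the Continuum Hypothesis (CH) and Martin's Axiom (MA) imply $\mathfrak b=\mathfrak c$. For Cichoń's diagram and the standard forcing models, see [BJ95].

Let $t_C$ be the tree of prefixes of members of $C$. Let $m_{C,D}(n)$ be the least $l>n$ such that the first $n+1$ bits of every string of length $l$ in $t_C\cap t_D$ form a prefix of a member of $C\cap D$. It exists by König's lemma.

**Lemma (7)** *If $C\cap D\ne\emptyset$, a finite variant of a member of $C\cap D$ can be computed, uniformly, from $t_C$, $t_D$ and any $h$ that dominates $m_{C,D}$.*

*Proof:* On input $n$, output bit $n$ of the leftmost string of length $\max(n+1,h(n))$ in $t_C\cap t_D$. When $h(n)\geq m_{C,D}(n)$, this is bit $n$ of the leftmost member of $C\cap D$. ■

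**Proposition (8)** (a) *If $\mathfrak b=\mathfrak c$, then CP holds.*

(b) *CP holds after adding $\aleph_1$ Cohen reals to a model $V$ of MA and $\mathfrak c=\aleph_2$.*

*Proof:* (a) List the nonempty closed sets as $C_\xi$, $\xi<\mathfrak c$. Choose $h_\xi$ dominating $m_{C_\xi,C_\eta}$ for all $\eta\le\xi$, and let $r_{C_\xi}$ code $t_{C_\xi}$ and $h_\xi$. Apply Lemma (7) with $h=\max(h_\xi,h_\eta)$.

(b) Let $c:\omega_1\to2$ be the generic function. For infinite $\alpha<\omega_1$, fix in $V$ a bijection of $N$ with $\alpha$, and let $c_\alpha\in2^\omega$ be the resulting copy of $c$ restricted to $\alpha$. Each $c_\alpha$ is a Cohen real over $V$, and every real of $V[c]$ lies in some $V[c_\alpha]$. Below, names are names for the forcing $2^{<\omega}$.

In $V$, list all pairs $(\alpha_\xi,\dot t_\xi)$, $\xi<\omega_2$, consisting of an infinite countable ordinal and a nice name for the tree of a nonempty closed set. In $V[c]$, let $C_\xi$ be the closed set with tree $\dot t_\xi[c_{\alpha_\xi}]$. Every nonempty closed set has this form.

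Let $\eta\le\xi$ and $\alpha=\max(\alpha_\xi,\alpha_\eta)$. Both trees are obtained from $c_\alpha$ by a rule given in $V$, and $m_{C_\xi,C_\eta}$ is arithmetical in them. So in $V$ we can assign to $\xi,\eta$ a name $\dot m_{\xi\eta}$ for a member of $N^\omega$ such that
$$\dot m_{\xi\eta}[c_\alpha]=m_{C_\xi,C_\eta}.$$
Adding one Cohen real preserves MA for $\sigma$-centered posets [Roi79], and hence forces $\mathfrak b=\aleph_2$ over $V$. There is therefore a name $\dot h_\xi$ forced to dominate all $\dot m_{\xi\eta}$ with $\eta\le\xi$. Put
$$G_\xi=\{(s,n,l)\mid s\Vdash\dot h_\xi(n)=l\}.$$
From $G_\xi$ and any Cohen real $d$ over $V$, a search computes the total function $\dot h_\xi[d]$.

Given $C$, pick $\xi$ with $C=C_\xi$, and let $r_C$ code $t_C$, $G_\xi$ and $c_{\alpha_\xi}$. From the codes for $C_\xi$ and $C_\eta$, evaluate each of $\dot h_\xi,\dot h_\eta$ at each of $c_{\alpha_\xi},c_{\alpha_\eta}$. The maximum of the four functions dominates $m_{C_\xi,C_\eta}$, and Lemma (7) applies. ■

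To refute CP in other models we use a notion of smallness. A subset of Cantor or Baire space is *universally meager* if it contains no one-to-one Borel image of a nonmeager subset of $2^\omega$ [Zak00].

**Fact (9)** *In the Cohen and Sacks models [Mil83] and in the Miller model [HSZ25, Theorem 1.2], $\mathfrak c=\aleph_2$ and every universally meager set has size at most $\aleph_1$.*

Here the Cohen model is obtained by adding $\aleph_2$ Cohen reals to a model of CH. This case is also discussed in [HSZ25].

## 4 The main result

**Proposition (10)** *Let $T$ be a theory.*

(a) *If $T$ is narrow, then the family of all nonempty subclasses of $Mod(T)$ has a convention, and $El(T)$ has a Borel convention.*

(b) *If $T$ is wide, then the family of all nonempty subclasses of $Mod(T)$ has no convention. Moreover, no convention for $El(T)$ is Borel, and none has a finite bound on its failures.*

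(c) *If $T$ is wide, then $El(T)$ has a convention iff CP holds. In that case there is a universally meager set of size $\mathfrak c$.*

For arbitrary classes of worlds, then, coordination of strangers is possible exactly when $T$ is narrow. For first-order backgrounds all wide theories pose the same problem, and we obtain:

**Corollary (11)** *Let $T$ be the theory of graphs, or any theory that ZFC proves to be wide. If ZFC is consistent, then "$El(T)$ has a convention" is independent of ZFC. It follows from CH and from MA, and it fails in the Cohen, Sacks and Miller models. It has different truth values in two models that agree on $\mathfrak c$ and on all cardinals of Cichoń's diagram.*

The proof runs as follows.

- When $T$ is narrow, Ada has countably many worlds one of which suits every compatible partner. She tries them in turn.
- Solutions can be read off the common points of two closed sets, one known to each agent. So CP yields a convention.
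- When $T$ is wide, there is a Cantor set of incomparable profiles. Coordinating on its closed subsets means finding common points, so a convention yields CP.
- In that Cantor set, Bruno can demand that Ada compare a real of hers with countably many reals of his. We choose his reals to be dense in the topology that the convention itself induces. Ada can then be forced to restart arbitrarily late, and this makes the set of her possible behaviours universally meager.

The first lemma is an instance of the open graph dichotomy of Todorčević and Feng [Fen93].

**Lemma (12)** *If $T$ is narrow, $X_T$ is a union of countably many closed chains. If $T$ is wide, $X_T$ contains an antichain homeomorphic to $2^\omega$.*

*Proof:* Remove from $X_T$ all basic relatively open sets that are covered by countably many chains. Call the closed remainder $Z$. If $Z$ is empty, $X_T$ is covered by countably many chains, so $T$ is narrow. Comparability is a closed relation, so these chains may be replaced by their closures.

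Otherwise every open set meeting $Z$ contains two incomparable points of $Z$, since $X_T-Z$ is covered by countably many chains. Incomparability is open. Hence every clopen set meeting $Z$ contains two arbitrarily small clopen sets meeting $Z$, with all points of the one incomparable with all points of the other. Iterating gives an antichain homeomorphic to $2^\omega$, and $T$ is wide. ■

**Lemma (13)** *Proposition (10)a holds.*

*Proof:* Write $X_T=\bigcup_nQ_n$ with each $Q_n$ a closed chain, and let $\mathbf A\subseteq Mod(T)$ be nonempty. The profiles of members of $\mathbf A$ in $Q_n$ are ordered like a set of reals, so they have a countable coinitial subset. Hence there are environments $e^0,e^1,\dots$ for members of $\mathbf A$ such that the profile of each member of $\mathbf A$ includes that of some $e^j$. By Lemma (1)a, if $(\mathbf A,\mathbf B)$ has a solution, then some $e^j$ is one.

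Bruno's message is $E(\mathbf B)$. At stage $n$, Ada emits $e^j|_n$ for the least $j$ with $e^j|_n\in E(\mathbf B)$. This $j$ stabilizes on the first solution in her list, and Lemma (4) applies.

For $\mathbf A=Mod(S)$ the list can be chosen canonically. Whenever the compact set $\{z\in H_S\mid E(\mathcal A_z)\in Q_n\}$ is nonempty, take its leftmost member $z$ that minimizes $\mu(E(\mathcal A_z))$, and put $e_z$ on the list. Membership of $z$ in this set is a closed condition on $(S,z)$. So nonemptiness is a closed condition on $S$, and the minimum is lower semicontinuous. The minimizers thus form a Borel relation with compact sections, and the leftmost minimizer is a Borel function of $S$ [Kec95, 28.8]. The message $E(Mod(S))$ is also Borel in $S$. Hence so is the agent. ■

**Lemma (14)** *If CP holds, then $El(T)$ has a convention for every $T$.*

*Proof:* Identify $2^{\mathcal L_{form}}$ with $2^\omega$. Let $L_{\mathbf B}$ be the nonempty closed set of all $z$ such that every finite sequence of literals from $z$ is in $E(\mathbf B)$. Let $\mathbf A=Mod(S)$ be compatible with $\mathbf B$. Some model of $S$ has its profile included in $E(\mathbf B)$, so $H_S\cap L_{\mathbf B}\neq\emptyset$. For every $z$ in this intersection, $e_z$ is a solution for $(\mathbf A,\mathbf B)$.

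Let $z^*$ be the concatenation of $z|_1,z|_2,\dots$. The map $z\mapsto z^*$ is continuous and one-to-one. Let $C$ and $D$ be the images of $H_S$ and $L_{\mathbf B}$ under it. Bruno's message is $r_D$. Ada runs $M$ with oracles $r_C,r_D$, and obtains a finite variant of $z^*$ for some $z\in H_S\cap L_{\mathbf B}$. She cuts it into blocks of lengths $1,2,\dots$, and for each block she emits the literals that it marks as belonging to $z$. For almost all $n$ the $n$th block is $z|_n$. So she eventually emits longer and longer prefixes of $e_z$, and Lemma (4) applies. ■

In the next three lemmas, $T$ is wide and $\mathbf A\mapsto\Psi_{\mathbf A}$ is a convention for $El(T)$. We first set up notation that needs only wideness. Identify the antichain of Lemma (12) with $2^\omega$, so that points $p\in2^\omega$ are profiles and $\mathbf A_C$ is defined for nonempty $C\subseteq2^\omega$. For $\sigma\in SEQ$, let $[\sigma]$ be the clopen set of points that contain $\sigma$ as profiles. Lemma (1) gives:

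(i) If an environment $e$ has profile $p$, the sets $[e|_n]$ decrease to $\{p\}$. So they are eventually inside any neighbourhood of $p$.

(ii) If $D$ is closed, the solutions for $(\mathbf A_C,\mathbf A_D)$ are the environments for models of $T$ with profile in $C\cap D$.

Also, $\mathbf A_C$ and $\mathbf A_D$ are compatible whenever $C\cap D\ne\emptyset$.

Suppose some tail $e^{(k)}$ of a sequence $e$ is an environment. Let $\kappa(e)\le k$ be least such that all prefixes of $e^{(\kappa(e))}$ are satisfiable. An environment contains each atomic formula or its negation, so $e^{(\kappa(e))}$ has the same range as $e^{(k)}$. Thus $e^{(\kappa(e))}$ is an environment, and all tails of $e$ that are environments share its profile. We call this the *final profile* of $e$.

**Lemma (15)** *CP holds.*

*Proof:* Let $r_C$ code the agent $\Psi_{\mathbf A_C}$, the set of satisfiable members of *SEQ*, and the map $\sigma\mapsto[\sigma]$. Suppose $C\cap D\neq\emptyset$. From its oracles the machine generates $e=R\langle\Psi_{\mathbf A_C},\Psi_{\mathbf A_D}\rangle$. By (ii), the final profile $p$ of $e$ lies in $C\cap D$.

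Let $\tau_t$ be the longest satisfiable final segment of $e|_t$. For all large $t$, $\tau_t$ begins at position $\kappa(e)$. On input $n$, the machine searches for $t\ge n$ such that $[\tau_t]$ is nonempty and all its members have the same bit $n$. It outputs that bit. By (i) the search always ends, and for large $n$ the output is $p(n)$. ■

Now identify the same antichain with $2^\omega\times2^\omega$, and order the first factor lexicographically. For $s\in2^\omega$, let $C_s=\{s\}\times2^\omega$, and let $\Psi_s$ be the agent assigned to $\mathbf A_{C_s}$. The map $s\mapsto\Psi_s$ is one-to-one. Indeed, against the agent for the whole antichain, the final profile of $\Psi_s$'s response has first coordinate $s$.

**Lemma (16)** *Let $Y$ be a nonempty second countable space whose nonempty open sets are uncountable. Let $s:Y\to2^\omega$ be one-to-one, and suppose $y\mapsto\Psi_{s(y)}$ is continuous. Then there is a closed set $D$, meeting every $C_s$, such that for $e^y=R\langle\Psi_{s(y)},\Psi_{\mathbf A_D}\rangle$ the function $y\mapsto\kappa(e^y)$ is unbounded on every nonempty open set. Consequently $Y$ is meager in itself.*

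Notice that $s$ is not assumed continuous.

*Proof:* Call $y$ *two-sided* if each of its neighbourhoods contains $y',y''$ with $s(y')<s(y)<s(y'')$. Any other point is the place where $s$ attains its maximum or minimum on some basic open set. So all but countably many points are two-sided, and there is a dense sequence $y_0,y_1,\dots$ of two-sided points. Put $d_n=s(y_n)$ and
$$D=\{(u,b)\mid \text{for all } n,\ b(n)=0\Rightarrow u\le d_n,\text{ and } b(n)=1\Rightarrow u\ge d_n\}.$$
This set is closed and meets every $C_s$. By (ii), the final profile of $e^y$ is a point $(s(y),b_y)\in D$. Since $y\mapsto e^y$ is continuous, the sets $F_k=\{y\mid\kappa(e^y)\le k\}$ are closed.

Suppose $\kappa(e^y)$ is bounded on a nonempty open set, with largest value $k$ there. Removing $F_{k-1}$ (empty if $k=0$) leaves a nonempty open set $O$ on which $\kappa(e^y)=k$. Pick $y_n\in O$, and let $i=b_{y_n}(n)$. By (i), $(e^{y_n})^{(k)}$ has a prefix $\sigma$ such that $b(n)=i$ for all $(u,b)\in[\sigma]$.

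For all $y\in O$ near $y_n$, the environment $(e^y)^{(k)}$ also begins with $\sigma$, and therefore $b_y(n)=i$. By the definition of $D$, either $s(y)\le d_n$ for all these $y$, or $s(y)\ge d_n$ for all of them. This contradicts the two-sidedness of $y_n$.

Hence each $F_k$ is nowhere dense, and these sets cover $Y$. ■

**Lemma (17)** *The set $W=\{\Psi_s\mid s\in2^\omega\}\subseteq\Lambda$ is universally meager and has size $\mathfrak c$. The convention is not Borel, and it has no finite bound on its failures.*

*Proof:* Suppose $g$ is a one-to-one Borel map from a nonmeager subset of $2^\omega$ into $W$. Delete a meager set from its domain so that $g$ becomes continuous. Then delete all basic open sets in which the domain is meager. In the remaining set $Y\ne\emptyset$, every nonempty relatively open set is nonmeager in $2^\omega$, hence uncountable. Define $s(y)$ by $g(y)=\Psi_{s(y)}$. By Lemma (16), $Y$ is meager in itself, and so in $2^\omega$. This is a contradiction.

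For each finite binary string $v$, choose a sentence $\varphi_v$ that defines, within the antichain, the clopen set of points whose first coordinate extends $v$. Let $S_s$ consist of a fixed set of axioms for $\mathbf A_{2^\omega\times2^\omega}$ containing $T$, together with the $\varphi_v$ for the prefixes $v$ of $s$. Then $Mod(S_s)=\mathbf A_{C_s}$, and $s\mapsto S_s$ is Borel. A Borel convention would thus give a one-to-one Borel map of $2^\omega$ into $W$, which we have just excluded.

Finally, suppose the convention has at most $r$ failures. Let $Y$ consist of the points of $W$ all of whose neighbourhoods in $W$ are uncountable. Then $W-Y$ is countable, and Lemma (16) applies to $Y$, with $s(\Psi_u)=u$. Choose $y$ for which $e^y$ has the largest number of occurrences of $\bot$, all of them before position $k$, say. For $y'$ near $y$, the sequence $e^{y'}$ begins with $e^y|_k$ and can contain no further $\bot$. So $\kappa(e^{y'})\le k$ on a neighbourhood of $y$, contrary to Lemma (16). ■

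*Proof of Proposition (10):* Part (a) is Lemma (13). Part (c) and the second sentence of (b) follow from Lemmas (14), (15) and (17).

It remains to rule out a convention for all nonempty subclasses of $Mod(T)$ when $T$ is wide. Suppose there is one. For $f:2^\omega\to2^\omega$, let $G_f\subseteq2^\omega\times2^\omega$ be its graph. For every $s$, the classes $\mathbf A_{G_f}$ and $\mathbf A_{C_s}$ are compatible. By (ii), the response of $\Psi_{\mathbf A_{G_f}}$ to $\Psi_{\mathbf A_{C_s}}$ has final profile $(s,f(s))$. So $\Psi_{\mathbf A_{G_f}}$ determines $f$. But there are $2^{\mathfrak c}$ functions $f$ and only $\mathfrak c$ basic agents. ■

*Proof of Corollary (11):* By Propositions (8) and (10)c, a convention exists under $\mathfrak b=\mathfrak c$ and in the model of Proposition (8)b. By Proposition (10)c and Fact (9), none exists in the Cohen, Sacks and Miller models.

For the last claim, let $\mathcal M$ be the ideal of meager sets. The Cohen model satisfies $\mathrm{non}(\mathcal M)=\aleph_1$ and $\mathrm{cov}(\mathcal M)=\mathfrak c=\aleph_2$, and these values determine Cichoń's diagram. The model of Proposition (8)b has the same values. The $\aleph_1$ added reals form a nonmeager set. Every dense open set of the extension has a name in a countable subforcing, and the reals of $V$ forced into it form a comeager set in $V$. So, by MA in $V$, any $\aleph_1$ dense open sets of the extension have a common point. ■

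*Remark.* The proof of Proposition (8)a works in ZFC for any $\mathfrak b$ closed sets, and Lemma (14) uses two closed sets per theory. So any $\aleph_1$ theories have a convention, whereas in the Cohen model some $\aleph_2$ theories do not. We do not know whether the existence of a universally meager set of size $\mathfrak c$ implies CP.

## 5 Counting failures

For narrow theories a convention exists, and one may ask how many restarts it needs. Let $P_T$ be the perfect kernel of $X_T$, that is, the set of profiles all of whose neighbourhoods in $X_T$ are uncountable. It is closed, and $X_T-P_T$ is countable. The *width* $w(T)$ is the supremum of the sizes of antichains in $P_T$. Wide theories have width $\mathfrak c$. If $w(T)$ is finite, then $P_T$ is a union of $w(T)$ chains by Dilworth's theorem [Dil50], and these may be taken closed.

**Proposition (18)** (a) *$El(T)$ has a convention with no failures iff $w(T)\le1$.*

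(b) *Let $4\le w(T)<\aleph_0$. Then $El(T)$ has a convention with at most one failure iff CH holds.*

*Example.* Take unary predicates $U_{i,q}$, for $1\le i\le w$ and $q\in\mathbb Q$. Let $T$ say that the universe is infinite, and that the predicates are pairwise disjoint and hold of at most one element each. Let it also say that if $U_{i,q}$ is nonempty, then so is $U_{i,q'}$ for $q'<q$, while all predicates with first index other than $i$ are empty. Profiles correspond, in order and topology, to the sets of nonempty predicates. Thus $X_T$ consists of $w$ copies of the chain of initial segments of $\mathbb Q$, joined at the bottom, and $w(T)=w$.

We treat the positive and the negative halves in turn.

**Lemma (19)** *If $w(T)\le1$, then $El(T)$ has a convention with no failures. If $w(T)$ is finite and CH holds, it has one with at most one failure.*

*Proof:* We use Lemma (4). Let $K\subseteq X_T$ be the closed set of profiles of Ada's worlds. Call a profile *good* if it is included in $E(\mathbf B)$. By compatibility, $K$ has a good member. Bruno's message includes $E(\mathbf B)$ and says which members of the countable set $X_T-P_T$ are good. For any closed $Q\subseteq X_T-P_T$, Ada can then *test* $Q$ in finite time. Either she learns of a good member of $Q$, or, by compactness, she finds finitely many $\sigma\notin E(\mathbf B)$ such that each member of $Q$ contains one of them.

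*Case 1: $w(T)\le1$.* If $K\cap P_T$ is empty, Ada tests $K$ and describes a world of hers with a good profile. Otherwise let $a$ be the least member of the chain $K\cap P_T$, and let $e$ be an environment for a world of hers with profile $a$. The closed sets
$$Q_n=\{a'\in K\mid e|_n\in a',\ e|_{n+1}\notin a'\}$$
are disjoint from $P_T$. Having emitted $e|_0,\dots,e|_n$, Ada tests $Q_n$. If it has no good member, she emits $e|_{n+1}$ and continues. If it has a good member $a'$, she takes a world of hers with profile $a'$. As $e|_n\in a'$, this world has an environment containing all the literals of $e|_n$, and she describes that environment from then on.

If she never switches, a good member of $K$ lies in no $Q_n$. It therefore contains every $e|_n$, and $e$ is a solution. Either way every tail of her output, including the whole, is a solution.

*Case 2: $w(T)$ is finite and CH holds.* Write $P_T$ as a union of closed chains $Q_1,\dots,Q_w$. Let $a_i$ be the least member of $K\cap Q_i$, and let $b_i$ be the greatest good member of $Q_i$. (The good profiles form a closed set.) Let $I$ be the set of $i$ for which both exist. Then $K\cap P_T$ has a good member iff $a_i\subseteq b_i$ for some $i\in I$.

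By CH, fix a well-order $\preceq$ of $X_T$ in which each member has countably many predecessors. For each $b$ fix a one-to-one map $g_b:\{a\mid a\preceq b\}\to N$. Put $c(a,b)=g_b(a)+1$ if $a\preceq b$, and $c(a,b)=0$ otherwise. Bruno's message also says which $b_i$ exist, and gives the $b_i$ and the numbers $c(b_i,b_j)$. If $a_i\ne b_i$, Ada sees a difference in finite time. Since the two are comparable, she then knows whether $a_i$ is good.

At any moment, let $J$ be the set of $i\in I$ for which she has seen no difference. She waits until
$$c(a_i,a_j)=c(b_i,b_j)\quad\text{for all } i,j\in J,$$
which eventually happens, and fixes this $J$. If $J\neq\emptyset$, she picks $i\in J$ with $a_i$ least under $\preceq$ and starts describing a world of hers with profile $a_i$. If $a_i=b_i$, this is a solution. Otherwise she sees a difference, stops, and emits $\bot$. In that event $a_j\neq b_j$ for every $j\in J$. For $a_j=b_j$ would give $c(b_i,a_j)=c(a_i,a_j)>0$, and hence $b_i=a_i$.

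So after a failure, and also when $J=\emptyset$, we have $a_j\ne b_j$ for all $j\in I$. Ada waits until she has seen all these differences. If some $a_j$ is good, she describes a world of hers with that profile. If none is, $K$ has a good member outside $P_T$. She waits until the message names one, and describes a world of hers with that profile. ■

The next proof uses the fooling-set argument of communication complexity (compare [Lea26, Corollary 4.4]) and Sierpiński's free-pair argument (see [Fre86]).

**Lemma (20)** *Let $T$ be narrow. If $w(T)\ge2$, no convention for $El(T)$ is free of failures. If $w(T)\ge4$ and CH fails, none has at most one failure.*

*Proof:* Let $2\le m\le w(T)$ be finite. Take $m$ incomparable points of $P_T$ and small clopen neighbourhoods of them. By Lemma (12), these contain uncountable closed chains $Q_1,\dots,Q_m\subseteq X_T$, with members of different chains incomparable. Each $Q_i$ is ordered like an uncountable compact set of reals, so there is a strictly increasing $f_i:\mathbb R\to Q_i$.

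For $u,v\in\mathbb R^m$, let $\mathbf A^u$ consist of the models of $T$ with profile $f_i(u_i)$ or $\max Q_i$ for some $i$. Let $\mathbf B^v$ consist of those with profile $f_i(v_i)$ for some $i$. Both classes are in $El(T)$. The pair $(\mathbf B^v,\mathbf A^u)$ always has a solution. By Lemma (1), the profiles of solutions for $(\mathbf A^u,\mathbf B^v)$ are exactly the $f_i(u_i)$ with $u_i\le v_i$. So the classes are compatible iff $u_i\le v_i$ for some $i$.

Fix a convention with a finite bound on its failures. Say that $\sigma\in SEQ$ *commits to* $i$ if its part after the last $\bot$ lies in no member of $\bigcup_{j\ne i}Q_j$. For compatible $\mathbf A^u,\mathbf B^v$ we have two facts.

- By Lemma (1)b, Ada's response has a prefix that contains all her failures and commits to some $i$ with $u_i\le v_i$.
- If a prefix commits to $i$ and $u_i>v_i$, then a failure follows that prefix. Otherwise her final profile would lie in $Q_i$.

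*Case 1: $m=2$.* For real $s$, write $\bar s=(s,-s)$. In the play of $\mathbf A^{\bar s}$ with $\mathbf B^{\bar s}$, record both agents' moves up to a time when Ada has committed, and record the index $i$ she commits to. There are countably many records, so some $s<s'$ have the same one. By induction on the moves, the plays of $\mathbf A^{\bar s}$ with $\mathbf B^{\bar s'}$ and of $\mathbf A^{\bar s'}$ with $\mathbf B^{\bar s}$ also begin with the recorded moves. Both pairs are compatible, and in one of them Ada's $i$th coordinate exceeds Bruno's. So a failure occurs.

*Case 2: $m=4$ and $\mathfrak c\ge\aleph_2$.* Give $\mathbb R^4$ the coarsest topology that makes $u\mapsto\Psi_{\mathbf A^u}$ continuous, and let $\mathcal O$ be a countable base for it. Against a fixed partner, each prefix of Ada's response is locally constant in $u$. Write points of $\mathbb R^4$ as pairs $(p,q)$ of points of the plane.

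Call $p\in Z\subseteq\mathbb R^2$ *extreme* in $Z$ if $Z$ has no point strictly south-east of $p$, or none strictly north-west of $p$. Among the extreme points of either kind, none is strictly south-east of another. The same holds in their Euclidean closure, which therefore meets each line of slope $-1$ at most once and has measure zero. Let $Z_0$ be the set of points that are extreme in one of the two plane projections of some $O\in\mathcal O$. Then $Z_0$ has measure zero. By Fubini's theorem there is a line $\ell$ of slope $1$ such that $\ell-Z_0$ has size $\mathfrak c$.

Order $\ell$ from south-west to north-east. For $q\in\ell$, let $F(q)$ be the countable set of the maxima, where they exist, of the sets
$$\{p\in\ell\mid(p,q)\in O\}\quad\text{and}\quad\{p\in\ell\mid(q,p)\in O\},\qquad O\in\mathcal O.$$
Take $\aleph_1$ points of $\ell-Z_0$, and choose $q\in\ell-Z_0$ outside $F(p)$ for all of these points $p$. Then choose one of them, $p$, outside $F(q)$. Thus $p\notin F(q)$ and $q\notin F(p)$. From now on Bruno holds $\mathbf B^v$, where $v=(p,q)$.

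When Ada holds $\mathbf A^v$, a prefix of her response commits to some $i$. The conditions on $p$ and $q$ are symmetric, so assume $i\in\{1,2\}$. This prefix is constant on some $O\in\mathcal O$ containing $v$. Since $p\notin F(q)$, the set $O$ contains a point $u=(p',q)$ with $p'>p$ on $\ell$. Now $u_1>v_1$, $u_2>v_2$, $u_3=v_3$ and $u_4=v_4$. So when Ada holds $\mathbf A^u$ she fails, and a prefix containing that failure commits to some $j\in\{3,4\}$.

This prefix is constant on some $O'\in\mathcal O$ containing $u$. The point $q$ is not extreme in the second projection of $O'$. Hence $O'$ contains a point $u'$ with $u'_j>v_j$ and $u'_l<v_l$, where $\{j,l\}=\{3,4\}$. Then $\mathbf A^{u'}$ is compatible with $\mathbf B^v$, and when Ada holds $\mathbf A^{u'}$ she fails a second time. ■

*Proof of Proposition (18):* The right-to-left directions are Lemma (19). The left-to-right directions follow from Lemma (20) when $T$ is narrow, and from Proposition (10)b when $T$ is wide. ■
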